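# When Can the Caching Phase Be Skipped in Mobile Hybrid IoT Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Jeon, and Shin computed how a central server should fill the caches of random-walking devices and static femto access points (FAPs). We ask what happens if the devices instead keep the objects that they relay. Each device stores one object, FAP contents are fixed, and Zipf requests with exponent $\alpha<3/2$ are served instantly by the closest holder. Relays on the requester's half of each route overwrite their caches. We analyze the mean delivery distance up to subpolynomial factors, over any polynomial time horizon.

When the total FAP storage exceeds the total device storage by a polynomial factor, we find its exponent for every polynomial ratio of request rate to walking rate. The exponent is independent of the initial caches and can be larger than the optimal one. For $\alpha<1$ and an explicit range of smaller FAP storage, the network is *bistable*. In a window of request rates, optimally filled caches stay optimal, whereas initially empty caches never improve on the FAPs alone. Both exponents delimiting the window are sharp. Finally, keeping relayed objects only with a small probability restores the optimal exponent in all these cases.

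## I. Introduction

Scaling laws for wireless caching usually assume a caching phase, in which a server that knows the popularities places the replicas. Content-centric architectures offer a simpler alternative, *on-path caching*, where a node keeps what it forwards [2]. This paper studies when that local rule can replace the caching phase for the mobile devices in the hybrid network of Do, Jeon, and Shin [1].

### A. Prior Work

In planar multihop networks, the best number of replicas of an object grows as the $2/3$ power of its popularity [3]–[5]. Jin and Wang [3] also proposed local replacement to approximate this law. Do et al. [1] optimized device and FAP replicas jointly, and found that random walk mobility leaves their multihop scaling laws unchanged.

Cohen and Shenker [6] observed that creating copies in proportion to the search length balances at the optimal allocation in unstructured peer-to-peer networks. In the plane, their balance argument predicts the $2/3$ law. However, it ignores that the copies made by one delivery lie on a line. Azimdoost et al. [7] obtained scaling laws for on-path caching in static networks with timers and a fixed library, assuming that different caches are independent.

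Ioannidis and Yeh [8] showed that path replication can be arbitrarily suboptimal in a small network with unequal link costs. Rosensweig et al. [9] gave cache networks whose steady state depends on the initial state. Bistability caused by longer routes is classical in loss networks [10]. To our knowledge, neither the dependence of on-path caching on the walking rate nor its bistability in a large mobile network has been established.

### B. Main Contributions

Long routes overwrite many caches and thus shorten the life of every copy. A short-lived copy cannot walk far from the line on which it was made. The replicas then remain clustered, so the routes remain long. We analyze this feedback without an independence approximation.

The following results concern one-object device caches and the half-route rule of Section III. They hold up to $n^{o(1)}$ factors and over polynomial horizons.

- When the FAPs have polynomially more total storage than the devices, we determine the mean delivery distance for $\alpha<3/2$ (Theorem 1). For $\alpha>1$, its exponent can vary continuously with that of the request rate.
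- For $\alpha<1$ and a range of smaller FAP storage, we prove bistability and locate both ends of the bistable window (Theorem 2). If each FAP stores at most the square root of the library size, bistability also holds when *all* relays keep copies.
- If relays keep objects with probability at most the inverse square root of the library size, the optimum is reached from every initial state in both settings (Theorem 3).

### C. Organization

Sections II and III give the model and the protocol. Section IV relates route length to copy lifetime. Sections V and VI treat large and small FAP storage, Section VII treats probabilistic insertion, and Section VIII concludes.

### D. Notations

We write $c,C$ for positive constants that may change from line to line, and we ignore rounding. An event holds *whp* if it fails with probability $n^{-\omega(1)}$. We write $X\lessapprox Y$ if, for every fixed $\eta>0$, whp $X\le n^\eta Y$ at all the stated times. We write $X\approx Y$ if both directions hold.

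The horizon $T$ is an arbitrary fixed power of $n$. In proofs, $\Lambda=n^\epsilon$ for a sufficiently small fixed $\epsilon>0$. Exponents in $\Lambda^{O(1)}$ do not depend on $\epsilon$.

## II. Network Model and Performance Metrics

### A. Network Model

We measure length in walking steps, so the network is a torus of side $N=\sqrt n$. The $n$ devices start independently and uniformly on its integer lattice, and perform independent continuous-time simple random walks of rate one. There are $f=n^\delta$ FAPs on a square grid, and $L=n/f$.

The library has $M=n^\gamma$ objects, with popularities $p_m\propto m^{-\alpha}$. A device stores at most one object and an FAP at most $K_{FAP}=n^\beta$. We assume
$$0<\alpha<3/2,\qquad 0<\beta<\gamma<1,\qquad 0<\delta<1,\qquad \delta+\beta>\gamma .$$
Each device issues independent requests at Poisson rate $\nu=n^{-\zeta}$, for a fixed real $\zeta$. Thus $\nu$ is the number of requests per walking step.

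The FAP contents are fixed. Each FAP stores each object $m$ independently with probability
$$b_m=\frac12\min\Big\{1,\ K_{FAP}\,\frac{p_m^{2/3}}{\sum_j p_j^{2/3}}\Big\}.$$
For $\delta+\beta\ge1$, this has the order of the FAP allocation in [1, Proposition 1]. The spacing of the FAP replicas of $m$ is $F_m=\sqrt{L/b_m}$. With $F=F_M$,
$$F_m=\Theta\big(\max\{\sqrt L,\ F(m/M)^{\alpha/3}\}\big),\qquad F=\Theta(n^\phi),\qquad \phi=\frac{1+\gamma-\delta-\beta}{2}<\frac12. \tag{1}$$

The torus is divided into square routing cells of integer side $r=\Theta(\log n)$. We put $H=r^2$ and identify cells with their centers.

### B. Performance Metrics

**Definition 1 (Mean delivery distance).** Let $R_m(x,t)$ be the distance at time $t$ from center $x$ to the closest device or FAP holding $m$. Then $\bar R(t)$ is the average over $x$ of $\sum_m p_mR_m(x,t)$.

**Definition 2 (Starts).** A *start* is any choice of initial device contents that does not depend on future randomness. In the *cold* start, the devices are empty. In the *warm* start, each device independently stores $m$ with probability proportional to $p_m^{2/3}$.

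The mean delivery distance is the quantity minimized in [1], where the trade-off takes the form $\lambda=\Theta(D/\bar R^2)$ in our units. We study $\bar R$ itself and do not model scheduling or queueing. Our benchmark is
$$R^*=\begin{cases}F,&\delta+\beta>1,\ \alpha\le1,\\ \max\{L^{3/2-\alpha},\,M^{1-\alpha}F\},&\delta+\beta>1,\ \alpha>1,\\ \sqrt M,&\delta+\beta<1,\ \alpha<1.\end{cases} \tag{2}$$
The first two lines are the optimum $n^{b/2}$ of [1, Theorem 3]. The third is the optimum without FAPs [4], [5].

## III. On-Path Caching Protocol in Mobile Hybrid IoT Networks

A request for $m$ from the cell with center $y$ is handled instantly, as follows.

**Step 1) Routing.** Let $\pi(y)$ be the position of the closest holder of $m$, with a fixed rule for ties. The route is the segment from $y$ to $\pi(y)$. In each closed cell that it meets, a relay is chosen uniformly among the devices there.

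**Step 2) Caching.** Each eligible relay overwrites its cache with $m$ with probability $q$. All choices are independent.

Under the *half-route rule*, a relay is eligible if its cell meets the half of the route nearer to $y$. This is our default, since it avoids hot spots at the holders. Under the *full-route rule*, every relay is eligible. The parameter $q\le1$ is a fixed power of $n$, and $q=1$ in Sections V and VI.

Let $V_m(x,t)$ be the number of centers whose route for $m$ meets cell $x$ in its near half. Define
$$J(x,t)=\sum_m p_mV_m(x,t),\qquad d_m(t)=\max_xR_m(x,t),\qquad U(t)=r+\sum_mp_md_m(t).$$
Clearly $\bar R\le U$. Let $\theta_x(t)$ be the rate at which a given device in cell $x$ is overwritten. We write $J_{\min}$ and $\theta_{\max}$ for the extrema over cells.

## IV. Route Length and Copy Lifetime

Call $m$ *aligned* at $x$ if exactly one FAP within $20F_m$ of $x$ stores $m$, and its distance from $x$ lies in $[2F_m,4F_m]$.

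**Lemma 1.** Whp the following hold.

(a) Throughout $[0,T]$, every cell has between $H/2$ and $2H$ devices. In any subinterval of length $v$, no device moves farther than $H(1+\sqrt v)$.

(b) No FAP exceeds its capacity. Every center is within $rF_m$ of an FAP storing $m$. At most $C(w^2/F_m^2+H)$ such FAPs lie within $w$ of any center.

(c) For every center $x$ and $H\le k\le M$, at least $ck$ objects in $(k/2,k]$ are aligned at $x$.

*Proof.* At any fixed time, the device positions are independent and uniform. Thus (a) and (b) follow from Chernoff bounds, the exponential maximal inequality for the walks, and union bounds. Appendix A explains the passage from fixed times to all times.

For (c), the annulus and the disc each contain $\Theta(1/b_m)$ FAPs, and $b_m\le1/2$. Hence objects are aligned independently, each with probability at least $c$, and a Chernoff bound applies. ∎

**Lemma 2.** On the event of Lemma 1, for any device contents and either rule,
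$$\theta_x\ge q\nu J(x)/4,\qquad J_{\min}\le C(1+\bar R/r),$$
and $\bar R\ge cR^*/\log n$ in the cases of (2). Under the half-route rule, also $\theta_{\max}\le Cq\nu U/r$.

*Proof.* Cell populations differ by a factor of at most four. So the near halves of routes contribute between $q\nu J(x)/4$ and $4q\nu J(x)$ to $\theta_x$. A route of length $\ell$ meets $O(1+\ell/r)$ cells, which bounds the average of $J$ and hence $J_{\min}$.

To bound $V_m$, lift the holders periodically to the plane. Adding the inequalities $|y-\pi(y)|^2\le|y-\pi(y')|^2$ and $|y'-\pi(y')|^2\le|y'-\pi(y)|^2$ gives $\langle y-y',\pi(y)-\pi(y')\rangle\ge0$. As in McCann's interpolation of monotone maps [11], $P_u(y)=uy+(1-u)\pi(y)$ therefore satisfies
$$|P_u(y)-P_u(y')|\ge u|y-y'|,\qquad 0\le u\le1. \tag{3}$$
Take a grid of mesh $r/(r+d_m)$ in $[1/2,1]$. If $y$ is counted by $V_m(x)$, then $P_u(y)$ is within $2r$ of $x$ for some grid value $u$. By (3), each $u$ accounts for $O(1)$ centers. Thus $V_m\le C(1+d_m/r)$, which bounds $\theta_{\max}$.

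Finally, at most $Cw^2$ devices lie within $w\ge r$ of a center. Taking $w=c\min\{\sqrt k,F_k\}$, Lemma 1(c) gives $\bar R\ge ckp_k\min\{\sqrt k,F_k\}$. Use $k=M$ and, in the second case of (2), also $k=L$. ∎

For a trial distance $R$, lying between a fixed positive power of $n$ and $n$, define
$$\tau=\frac1{q\nu R},\qquad \sigma=\min\Big\{\sqrt\tau,\frac N{10}\Big\},\qquad s_m=\sqrt{\frac{qR}{p_m}},\qquad g_m=\Big(\frac R{p_m}\Big)^{1/3}.$$
Note that $s_m^2=1/(\nu p_m\tau)=qg_m^3$.

Informally, $\tau$ is the lifetime of a copy and $\sigma$ is the distance it walks. The requests for $m$ during one lifetime are $s_m$ apart. The copies that they create would be $g_m$ apart if evenly spread. The next two lemmas, which hold under both rules, show that the outcome depends on whether $\sigma$ exceeds $s_m$.

**Lemma 3.** Whp, for all $t\in[\tau,T]$, if $\theta_{\max}\le1/(20\tau)$ on $[t-\tau,t)$, then every $m$ satisfies
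$$d_m(t)\le\Lambda^3\max\{g_m,s_m\},\qquad\text{and}\qquad d_m(t)\le\Lambda^3g_m\ \text{ if }\ \Lambda^2s_m\le\sigma .$$
For the warm start with $R\ge\sqrt M$, whp $d_m(t)\le\Lambda^3g_m$ also holds for all $m$ and all $t\le\tau$ such that $\theta_{\max}\le1/(20\tau)$ on $[0,t)$.

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $\Lambda\le k\le M$. Whp, for all $t\le T$, we have $J_{\min}(t)\ge ckp_kF_k/r$ in each of the following cases:

(i) $k\ge\Lambda F_k^2$;

(ii) $s_k\ge\Lambda^2\max\{F_k,\sigma\}$, $J_{\min}\ge R$ on $[\max\{0,t-\Lambda\tau\},t)$, and either $t\ge\Lambda\tau$ or the start is cold.

*Proof.* See Appendix B. ∎

## V. Delivery Distance with Large FAP Storage

**Theorem 1.** Suppose that $\delta+\beta>1$ and that the half-route rule is used with $q=1$. Consider any start and $t\in[1/\nu,T]$. If $\alpha\le1$, then $\bar R(t)\approx R^*$. If $1<\alpha<3/2$, then
$$\bar R(t)\approx\max\{R^*,R_0\},$$
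where
$$R_0=\min\Big\{L^{1-\alpha/2},\ \max\big\{(L^{\alpha/2}\nu^{\alpha-1})^{1/(2-\alpha)},\ L^{\alpha/2}n^{1-\alpha}\big\}\Big\}.$$

*Proof.* For $\alpha\le1$, use $\bar R\le rF$ and Lemma 2. Now let $\alpha>1$, so that $p_m=\Theta(m^{-\alpha})$. By (1),
$$kp_kF_k=\Theta\big(\max\{\sqrt L\,k^{1-\alpha},\ M^{1-\alpha}F(k/M)^{1-2\alpha/3}\}\big), \tag{4}$$
and, for every real $k>0$,
$$\sum_{m\ge k}p_mF_m\le C(\sqrt L\,k^{1-\alpha}+R^*). \tag{5}$$

For a trial distance $R$, put
$$\kappa=\big(\max\{L,\sigma^2\}/R\big)^{1/\alpha},\qquad G(R)=\sqrt L\,\kappa^{1-\alpha}.$$
With $a=1-1/\alpha<1/3$, this reads
$$G(R)=\sqrt L\,\big(\min\{R/L,\ \max\{\nu R^2,\,100R/n\}\}\big)^a .$$
Thus $\log G$ increases in $\log R$ with slope at most $2/3$. Solving each branch shows that the unique fixed point of $G$ is $\Theta(R_0)$.

*Upper bound.* Let $R_\infty=\max\{R^*,R_0\}$. Suppose that $U\le R$ on $[t_0,T]$, where $R\ge R_\infty$. By Lemma 2, Lemma 3 applies from time $t_0+\tau$.

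Objects $m>L$ contribute at most $CrR^*$ to $U$, by Lemma 1(b) and (5). For $m\le L$,
$$d_m\le\Lambda^3g_m+\mathbf 1\{\Lambda^2s_m>\sigma\}\min\{\Lambda^3s_m,\,rF_m\}.$$
The first terms are controlled by $\sum_{m\le L}p_mg_m\le CR^{1/3}(R^*)^{2/3}$. For the second terms there are two cases.

- If $\sigma^2\ge L$, the indicator forces $m\ge c\kappa\Lambda^{-4/\alpha}$, and we apply (5).
- If $\sigma^2<L$, we apply (5) to $m\ge\kappa$ and use $\sum_{m<\kappa}p_ms_m\le C\sqrt R\,\kappa^{1-\alpha/2}=CG(R)$.

Consequently, from time $t_0+\tau$,
$$U\le\Lambda^{O(1)}\big(R^{1/3}(R^*)^{2/3}+G(R)\big)\le\Lambda^{O(1)}R^{2/3}R_\infty^{1/3}.$$
Starting from $R=n$, after $j$ iterations we obtain $U\le\Lambda^{O(1)}n^{(2/3)^j}R_\infty$. Take $j$ large and $\epsilon$ small.

*Lower bound.* We first show that $J_{\min}\ge R^*/\Lambda^{O(1)}$ at all times. Since $\delta+\beta>1$, Lemma 4(i) applies to $k=M$ and gives $J_{\min}\ge cM^{1-\alpha}F/r$. Next take $k=\Lambda^2L\le M$. If $F_k^2\le\Lambda L$, Lemma 4(i) gives $J_{\min}\ge L^{3/2-\alpha}/\Lambda^{O(1)}$. Otherwise the second term dominates in (4), so $L^{3/2-\alpha}\le\Lambda^{O(1)}M^{1-\alpha}F$ and the first bound suffices.

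Fix $\eta>0$ and take $\epsilon$ much smaller. Suppose that $J_{\min}\ge R$ on $[t_0,T]$, where $R^*/\Lambda^{O(1)}\le R\le R_0n^{-\eta}$. The slope bound gives $G(R)\ge cRn^{\eta/3}$.

Put $k=\Lambda^5\kappa$. Since $R\le L^{1-\alpha/2}$, we have $k\ge\sqrt L$. Moreover,
$$\sqrt L\,k^{1-\alpha}\ge Rn^{\eta/4}=\omega(M^{1-\alpha}F).$$
As $F\ge\sqrt L$, this implies $k<M$, and then (4) gives $F_k=\Theta(\sqrt L)$. Also $s_k^2\ge c\Lambda^5\max\{L,\sigma^2\}$. Hence Lemma 4(ii) yields $J_{\min}\ge Rn^{\eta/5}$ from time $t_0+\Lambda\tau$.

After $O(1/\eta)$ iterations, $J_{\min}\ge R_0n^{-\eta}$, and Lemma 2 gives the lower bound on $\bar R$. Both arguments use boundedly many iterations, each lasting $o(1/\nu)$. ∎

**Remark 1.** In Regime II of [1], where $R^*=L^{3/2-\alpha}$, the optimal exponent is attained if and only if $\nu\le L^{\alpha-3}$ and $\delta\ge1/3$. When both inequalities are strict, Lemma 3 also gives $d_m\lessapprox(R^*/p_m)^{1/3}$ for $m\le L$. This is the replica spacing of the jointly optimal allocation in [1, Theorem 2], although no device knows the popularities or the FAP contents. For $\nu\ge L^{\alpha/2-2}$, the same rule loses a factor $L^{(\alpha-1)/2}$.

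## VI. Bistability with Small FAP Storage

When $\delta+\beta<1$, equivalently $\phi>\gamma/2$, the FAPs alone give distance about $F$. Well-used device caches give the smaller distance $\sqrt M$.

**Theorem 2.** Suppose that $\alpha<1$, $\gamma/2<\phi<\min\{\gamma,1-\gamma\}$, and the half-route rule is used with $q=1$.

(a) If $\zeta>\gamma+2\phi$, every start gives $\bar R(t)\approx\sqrt M$ on $[1/\nu,T]$.

(b) If $\zeta<\gamma+2\phi$, the cold start gives $\bar R(t)\approx F$ on $[0,T]$.

(c) If $\zeta>2\gamma$, the warm start gives $\bar R(t)\approx\sqrt M$ on $[0,T]$.

(d) If $\zeta<2\gamma$, there is $c>0$ such that, for every start, whp the average of $\bar R$ over every subinterval of $[0,T]$ of length $1/\nu$ is at least $n^c\sqrt M$.

In particular, the network is bistable for $2\gamma<\zeta<\gamma+2\phi$. Under the full-route rule, (b) and (d) still hold, and so does (c) if $\beta\le\gamma/2$.

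*Proof.* We always have $c\sqrt M/\log n\le\bar R\le U\le2rF$. Also $p_m\ge p_M=\Theta(1/M)$ and $\sum_mp_m^{2/3}\le M^{1/3}$.

(a) Let $\sqrt M\le R\le\Lambda F$. The quantities $\nu MF^2$ and $MF/n$ are polynomially small, and $s_m^2\le CRM$. Hence $\Lambda^2s_m\le\sigma$ for every $m$. By Lemmas 2 and 3, a bound $U\le R$ becomes
$$U\le2\Lambda^3(RM)^{1/3} \tag{6}$$
after time $\tau=o(1/\nu)$. Iterating from $R=\Lambda F$ proves (a).

(b) Take $R=F/\Lambda$ and $k=M$. Then $s_M^2=\Theta(MF/\Lambda)$ and $\sigma^2\le\Lambda/(\nu F)$. Both $M/F$ and $\nu MF^2$ are polynomially large, so $s_M\ge\Lambda^2\max\{F,\sigma\}$. At a first time with $J_{\min}<R$, Lemma 4(ii) would give $J_{\min}\ge cF/r>R$. Thus there is no such time, and Lemma 2 proves (b) under both rules.

(c) Take $R=\Lambda^{21}\sqrt M$. Since $\zeta>2\gamma$ and $3\gamma/2<\gamma+\phi<1$, we again have $\Lambda^2s_m\le\sigma$ for all $m$. Consider the property
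$$d_m\le\Lambda^3g_m\quad\text{for all }m. \tag{7}$$
It implies (6), hence $U\le R$ and $\theta_{\max}\le1/(20\tau)$. By Lemma 3, whp there is no first time at which (7) fails. Appendix C shows that (7) implies the same bound on $\theta_{\max}$ under the full-route rule if $\beta\le\gamma/2$.

Part (d) is proved in Appendix D. ∎

**Remark 2.** For $\gamma=\delta=1/2$ and $\beta=1/4$, Theorem 2 gives the following distances after time $1/\nu$. The last two rows hold under both rules.

| Request rate $n^{-\zeta}$ | Cold start | Warm start |
|---|---|---|
| $\zeta>5/4$ | $n^{1/4}$ | $n^{1/4}$ |
| $1<\zeta<5/4$ | $n^{3/8}$ | $n^{1/4}$ |
| $\zeta<1$ | $n^{3/8}$ | at least $n^{1/4+c}$ on average |

A caching phase for the devices is unnecessary in the first row. In the second, it is needed once. In the third, it cannot keep the network optimal.

## VII. Probabilistic Insertion in Mobile Hybrid IoT Networks

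Caching with a fixed probability is a familiar heuristic [12]. For small $q$, a route creates a copy with probability roughly proportional to its length, as in Meyerson's facility location rule [13]. This removes both the dependence on mobility and the bistability.

**Theorem 3.** Suppose that the half-route rule is used with $q\le M^{-1/2}$. In each case of (2), for every $\zeta$ and every start, $\bar R(t)\approx R^*$ on $[1/(q\nu),T]$.

*Proof.* Lemma 2 gives the lower bound, and $\bar R\le rF$ settles the first case. Put $j=L$ in the second case and $j=M$ in the third. Then
$$Q:=\Big(\sum_{m\le j}p_m^{2/3}\Big)^{3/2}\le CR^*,\qquad \sum_{m>j}p_mF_m\le CR^*.$$
For $R\ge R^*$ we have $\sum_{m\le j}p_mg_m=R^{1/3}Q^{2/3}$. Hölder's inequality gives
$$\sum_{m\le j}p_ms_m\le\sqrt{qR}\;j^{1/4}Q^{1/2}\le\sqrt{RQ}.$$
By Lemmas 2 and 3, a bound $U\le R$ becomes $U\le C\Lambda^3\sqrt{RR^*}$ after time $o(1/(q\nu))$. Iterate from $R=n$. ∎

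## VIII. Concluding Remarks

With centrally placed replicas, the walking rate does not affect the mean delivery distance. With on-path caching, it determines whether copies leave their routes before they are overwritten. It can then change the scaling exponent and create two long-lived operating points.

Several cases remain open. Theorem 2(d) proves a polynomial loss, but not that every start deteriorates all the way to $F$. Under the full-route rule, we have not proved convergence to the optimum from arbitrary starts. We also do not know which operating point prevails beyond polynomial horizons.

## Appendix A: Proof of Lemma 3

Two conventions apply to all the appendices.

First, let $X$ be an increasing jump process with jumps at most $b$ and compensator $\tilde X$. Then whp $X\le2\tilde X+bH$. If all jumps equal one, also whp $X\ge\tilde X/2-H$. These bounds follow from the supermartingales $\exp((X-2\tilde X)/b)$ and $\exp(\tilde X/2-X)$. We stop all such processes when a cell population first leaves $[H/2,2H]$, and we do not condition on Lemma 1(a).

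Second, it suffices to treat a deterministic $t$. The network jumps at rate at most $n(1+\nu)$, and $\theta_{\max}\le n\nu$. Take a time grid whose mesh is a sufficiently small power of $n$. After the first failure of a claim, with conditional probability at least $1/2$ nothing jumps before the next grid time. The conclusion then fails at that grid time. Our proofs use the hypotheses only through time integrals, which change negligibly over one mesh interval. A union bound over the grid therefore covers all times.

Fix $t$, $m$, and a center $x$, and write $g=g_m$, $s=s_m$. We work on the event $\int_{t-\tau}^t\theta_{\max}\le1/10$.

If $F_m<\Lambda^2g$, Lemma 1(b) suffices. If $\Lambda^2s>N/10$, the first claim is trivial and the second is vacuous. We may therefore assume $F_m\ge\Lambda^2g$ and
$$w:=\max\{\sigma,\Lambda^2g,\Lambda^2s\}\le N/10,\qquad Z:=\frac{w^2}{\Lambda^2g^2}\ge\Lambda^2 .$$

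**Step 1: Creating copies.** We claim that whp, at some time in $I=[t-\tau,\,t-\tau+\tau/\Lambda]$, at least $Z$ devices within $10w$ of $x$ hold $m$.

Until this happens, Lemma 1(b) shows that at most $CZ$ holders, including FAPs, lie within $2w$ of $x$. Only an $O(\Lambda^{-2})$ fraction of the centers within $w$ of $x$ can then be within $g$ of a holder. Requests for $m$ from the remaining centers arrive at rate at least $c\nu p_mw^2$. If the claim fails, whp $I$ contains at least $cw^2/(\Lambda s^2)\ge c\Lambda^3$ of these requests.

The initial length $g/2$ of each such route meets at least $g/(4r)$ cells. The relays there are eligible and do not hold $m$. Their caching decisions form an independent Bernoulli$(q)$ sequence. Hence whp the number of new copies is at least
$$c\,\frac{w^2}{\Lambda s^2}\cdot\frac{qg}r=\frac{cZ\Lambda}r .$$

The devices receiving these copies stay within $10w$ of $x$ during $I$. This follows from Lemma 1(a) if $\sqrt\tau\le w$. Otherwise $w=N/10$, and the disc is the whole torus. So all but $Z$ of the new copies must be overwritten during $I$.

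However, while there are fewer than $Z$ device holders in the disc, the count of their overwrites has jumps at most $Z$ and compensator at most $Z$. Whp it is at most $Z(2+H)=o(Z\Lambda/r)$, a contradiction. Let $u$ be the first time at which the claim is fulfilled.

**Step 2: Spreading copies.** Suppose that $w=\sigma$. We use the following consequence of the local limit theorem [14]: after a time in $[\tau/2,\tau]$, the walk is at any prescribed site within $11\sigma$ of its start with probability at least $c/\sigma^2$.

By the strong Markov property at $u$, each of the $Z$ devices is independently within $\Lambda^2g$ of $x$ at time $t$ with probability at least $c\Lambda^4g^2/w^2$. The expected number is at least $c\Lambda^2$, so whp at least $H$ of them are there.

If $w>\sigma$, then $\sigma=\sqrt\tau$, and Lemma 1(a) puts all $Z$ devices within $\Lambda w=\Lambda^3\max\{g,s\}$ of $x$ at time $t$. If in addition $\Lambda^2s\le\sigma$, then $\Lambda w=\Lambda^3g$.

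In every case we obtain $H$ devices, called witnesses, that hold $m$ at time $u$ and are within the claimed distance at time $t$.

**Step 3: Survival.** Condition on all trajectories and on the history up to $u$. This determines the witnesses and leaves the law of later requests and random choices unchanged. Let $K(v)$ count the witnesses overwritten during $(u,v]$.

If cell $y$ contains $n_y$ devices, of which $k_y$ are surviving witnesses, a request multiplies $2^K$ in expectation by
$$\prod_y\Big(1+\frac{qk_y}{n_y}\Big)\le1+4\sum_y\frac{qk_y}{n_y}.$$
Here $y$ ranges over the cells with eligible relays, and we used $\sum_yk_y/n_y\le2$. Summing over requests with their rates, and using $\sum_yk_y\theta_y\le H\theta_{\max}$, shows that
$$2^{K(v)}\exp\Big(-4H\int_u^v\theta_{\max}\Big)$$
is a supermartingale. The probability that all witnesses are overwritten while the integral is at most $1/10$ is thus at most $2^{-H}e^{0.4H}=n^{-\omega(1)}$. A union bound over $m$ and $x$ proves the first two claims.

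For the warm start, we may assume $\Lambda^3g\le N$. The number of initial holders of $m$ that are within $\Lambda^3g$ of $x$ at time $t$ is binomial, with mean at least $c\Lambda^6g^2p_m^{2/3}M^{-1/3}\ge c\Lambda^6$. Choose $H$ of them and apply Step 3 with $u=0$. ∎

## Appendix B: Proof of Lemma 4

Fix a center $x$ and let $S=(k/2,k]$. We first show that only $o(k)$ objects of $S$ have a device copy within $20F_k$ of $x$ at time $t$. In case (i), this holds because the disc contains $O(F_k^2)$ devices.

In case (ii), if $t\ge\Lambda\tau$, each device has integrated overwrite rate at least $\Lambda/5$ over the window. Whp every device is therefore overwritten. Thus every device copy present at time $t$ was written during the window. The same is trivially true for a cold start with $t<\Lambda\tau$.

By Lemma 1, routes for objects in $S$ have length at most $rF_k$, and devices move at most $H(1+\sqrt{\Lambda\tau})$. Each copy in question therefore comes from a request at a center within $w=\Lambda\max\{F_k,\sigma\}$ of $x$. If $\sigma=N/10$, this disc is the whole torus. The count of such requests has compensator at most
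$$C\nu kp_kw^2\Lambda\tau=Ck\Lambda w^2/s_k^2\le Ck/\Lambda .$$
Whp the count is at most $Ck/\Lambda+H=o(k)$.

By Lemma 1(c), at least $ck$ objects $m\in S$ now have exactly one holder $h$ within $20F_m$ of $x$, with $2F_m\le|x-h|\le4F_m$. Fix one such object.

For each $u\in[1,2]$, the translate of cell $x$ by $(u-1)(x-h)$ contains a center
$$y=h+u(x-h)+e,$$
where $x+e$ lies in cell $x$. This center is within $8F_m+r$ of $h$ and at least $16F_m-r$ from every other holder, so $\pi(y)=h$. The point
$$h+(y-h)/u=x+e/u$$
lies both in cell $x$ and on the near half of the route from $y$.

As $u$ varies, we obtain at least $|x-h|/(2r)\ge F_m/r$ distinct centers. Hence $V_m(x,t)\ge F_m/r$. Summing over these objects, for which $p_m\ge p_k$ and $F_m\ge cF_k$, proves the lemma. ∎

## Appendix C: Theorem 2(c) under the Full-Route Rule

Assume (7) with $R=\Lambda^{21}\sqrt M$. Fix $x$ and put $z_m=R_m(x,t)$. We claim that the number of centers whose full route for $m$ meets cell $x$ is at most
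$$\frac{C(r+d_m)^2}{r(r+z_m)}. \tag{8}$$

If $z_m\le2r$, count all centers within $d_m+r$ of $x$. Suppose that $z_m>2r$. The end of a route is a closest holder for every point on that route. So a route meets cell $x$ at a distance between $z_m/2$ and $3z_m/2$ from its end.

For routes of length in $[\ell,2\ell)$, where $\ell\ge z_m/2$, this happens at a parameter $u\in[z_m/(4\ell),3z_m/(2\ell)]\cap[0,1]$ in (3). A grid of mesh $r/\ell$ in this interval has $O(z_m/r)$ points. For one of them, $P_u(y)$ is within $3r$ of $x$. By (3), each grid point accounts for $O(\ell^2/z_m^2)$ centers. Summing over dyadic $\ell\le d_m$ proves (8).

From (7) and (8),
$$\theta_x\le C\nu\Lambda^6R^{2/3}\sum_m\frac{p_m^{1/3}}{r+z_m}. \tag{9}$$
Objects whose closest holder is a device have distinct holders. For them, Lemma 1(a) gives $\sum(r+z_m)^{-2}\le C\log n$. By the Cauchy–Schwarz inequality, they contribute at most $CM^{1/6}\sqrt{\log n}$ to the sum in (9).

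Put $w=\Lambda^3g_M\le C\Lambda^{10}\sqrt M$. The remaining objects contribute at most
$$\sum_{\text{FAPs }h:\ |h-x|\le w}\ \sum_m\mathbf 1\{h\text{ stores }m\}\,\frac{p_m^{1/3}}{r+|h-x|}.$$
This is a time-independent sum of independent variables in $[0,1]$. Since $\sum_mb_mp_m^{1/3}\le CK_{FAP}M^{-1/3}$, its mean is at most $CK_{FAP}M^{-1/3}(1+w/L)$. That is $O(M^{1/6})$, because $K_{FAP}\le\sqrt M$ and $K_{FAP}/L$ is polynomially small. By a Chernoff bound, the sum is $O(M^{1/6})$ whp for all $x$.

Therefore $\theta_{\max}\le C\nu R\sqrt{\log n}/\Lambda\le1/(20\tau)$. ∎

## Appendix D: Proof of Theorem 2(d)

The argument applies to both rules. Put $\ell=\sqrt M/\Lambda^{13}$, $\tau_1=\Lambda/(\nu\ell)$, and $w_0=\Lambda^{3/2}\sqrt M$. We show that whp
$$\frac1{\tau_1}\int_{t-\tau_1}^t\bar R\le\Lambda\sqrt M\quad\Longrightarrow\quad\bar R(t)\ge cw_0. \tag{10}$$
Assume the left side and let $I=[t-\tau_1,t]$. Fractions below refer to uniform measure on objects, centers, and times. Recall that $p_m\ge c/M$.

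**Step 1: Most devices are overwritten.** Call $(m,x,v)$ *regular* if, at time $v$, the disc of radius $3\ell$ about $x$ contains no holder of $m$ and lies in the interior of the Voronoi cell of one holder $h$. The translation argument of Appendix B, with $1\le u\le1+\ell/|x-h|$, then gives $V_m(x,v)\ge c\ell/r$.

The network stores at most $2n$ copies. So at each time, all but an $O(\Lambda^{-4})$ fraction of the objects have at most $\Lambda^4n/M$ holders. By Markov's inequality, all but an $O(\Lambda^{-4})$ fraction of the triples have $R_m(x,v)\le a:=\Lambda^5\sqrt M$.

The intersection of a Voronoi cell with the disc of radius $2a$ about its holder is convex in the periodic lift, so it has perimeter at most $4\pi a$. Each holder therefore accounts for $O(a\ell/H)$ of the remaining irregular centers. The total fraction of irregular triples is thus
$$O(\Lambda^{-4}+\Lambda^4a\ell/M)=O(\Lambda^{-4}).$$

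It follows that $J(x,v)\ge c\ell/r$ outside an $O(\Lambda^{-4})$ fraction of the pairs $(x,v)$. By Lemma 1(a), all but $O(n\Lambda^{-4})$ devices spend at least half of $I$ in cells satisfying this bound. Their integrated overwrite rates are at least $c\Lambda/r$, so whp all of them are overwritten.

**Step 2: The copies cover little area.** We count the pairs $(m,x)$ with $R_m(x,t)\le w_0$. The copies not written during $I$, including those at FAPs, number $O(n\Lambda^{-4})$. They account for a fraction $O(\Lambda^{-4}w_0^2/M)=O(1/\Lambda)$ of all pairs.

For every other such pair, $x$ is within $w=w_0+2r+H(1+\sqrt{\tau_1})$ of a route used for $m$ during $I$. Whp there are $O(n\Lambda/\ell)$ routes in total. Their total length has compensator at most $2n\nu\int_I\bar R\le2n\Lambda^{15}$ and jumps at most $rF$, so whp it is $O(n\Lambda^{15})$.

A route of length $z$ is within $w$ of $O(w(w+z)/H)$ centers. These pairs therefore form a fraction at most
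$$C\big(\Lambda^{14}w^2/M^{3/2}+\Lambda^{15}w/M\big).$$
This is $o(1)$ for small $\epsilon$, because $\nu M^2$ is polynomially large and
$$w^2\le C\Big(\Lambda^3M+\frac{H^2\Lambda^{14}M^{3/2}}{\nu M^2}\Big).$$
Hence at least half of all pairs have $R_m(x,t)>w_0$, which proves (10).

Finally, suppose that an interval of length $2\tau_1$ had average $\bar R$ below $\Lambda\sqrt M/2$. Then (10) would give $\bar R\ge cw_0$ throughout its second half, a contradiction. Since $\tau_1=o(1/\nu)$, every interval of length $1/\nu$ has average at least $\Lambda\sqrt M/4$. ∎
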